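# leakyINF: Logarithmic Regret under Long-Range Dependence for Parameter-Free Heavy-Tailed MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-Both-Worlds algorithms for Heavy-Tailed Multi-Armed Bandits (HTMABs) have logarithmic regret when the losses are i.i.d. Network traffic, a standard source of heavy tails, is long-range dependent and falls outside this guarantee. We show that logarithmic regret only requires the best arm to be ahead *on average*. Our algorithm, `leakyINF`, does not know the tail parameters $(\sigma,\alpha)$ and has adversarial regret $\widetilde O(\sigma K^{1-1/\alpha}T^{1/\alpha})$. It has regret $O(\log T)$ whenever the cumulative gaps eventually grow linearly, however the means fluctuate. For non-negative losses, the coefficient of $\log T$ has the optimal i.i.d. order. Even for bounded losses, this improves the known $\log^3T$ and $\log^2T\log\log T$ guarantees in this regime. The optimal rate then holds almost surely in every stationary ergodic environment with a unique best arm. In expectation there is a phase transition in the Hurst index $H$. The minimax regret is logarithmic for $H<1-\frac1{2\alpha}$ and is $\widetilde\Theta(T^{1/\alpha+2H-2})$ above this threshold.

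## 1 Introduction

In an HTMAB (Bubeck et al., 2013), the losses are only assumed to satisfy $\mathbb E|\ell|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$. The algorithm `uniINF` of Chen et al. (2025) is nearly optimal in both adversarial and i.i.d. environments without knowing $(\sigma,\alpha)$ or the type of environment. This is called a parameter-free Best-of-Both-Worlds (BoBW) guarantee.

One of its motivating applications lies between these two cases. Network traffic is heavy-tailed, but it is also self-similar, with correlations on all time scales (Leland et al., 1994; Liebeherr et al., 2012). A route that is clearly the best in the long run can be the worse choice for long stretches. In such an environment, the existing HTMAB theory only offers the adversarial rate $T^{1/\alpha}$. This raises the following question.

> ***Is logarithmic regret possible when the best arm is better only on average, and how much dependence can it tolerate?***

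There are three obstacles.

*i)* The usual BoBW analysis bounds the regret from below by the number of suboptimal pulls. That inequality now fails. If the mean losses of two arms cycle through $(0,1),(0,1),(1,0)$, the first arm leads by at least $t/3$ at every time $t$. Yet a policy can pull the second arm $T/3$ times and have negative regret.

*ii)* Logarithmic regret allows only a constant number of exploratory pulls each time $t$ doubles. Estimates of the cumulative gaps are therefore badly wrong with constant probability. Sampling enough to make them reliable with high probability costs another logarithm.

*iii)* The required number of pulls depends on the unknown tail parameters.

**Our contribution.** We answer both parts of the question.

- **A gap on average suffices.** `leakyINF` has $O(\log T)$ regret whenever the cumulative gaps grow linearly after an unknown time $\tau$. The first $\tau$ rounds cost $\widetilde O(\tau^{1/\alpha})$. Both guarantees of `uniINF` are retained, under the same assumption on the losses (Theorem 4).
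- **A sharp threshold for dependence.** The i.i.d. rate holds almost surely under ergodicity. It holds in expectation for Hurst indices below $1-\frac1{2\alpha}$ (Theorem 5). Matching lower bounds apply even to algorithms that know $(\sigma,\alpha,H)$ (Theorem 6).
- **A replacement for self-bounding.** The algorithm stores part of its lead over each arm and releases it slowly. This creates, in every environment, the negative term that earlier analyses obtain from a gap in each round.

**Table 1.** Leading terms of the fast rates of adversarially robust algorithms. Here $p=\frac1{\alpha-1}$.

| Algorithm | Losses | Condition | Regret |
|---|---|---|---|
| EXP3++ (Seldin & Slivkins, 2014) | $[0,1]$ | gap on average | $\sum_i\Delta_i^{-1}\log^3T$ |
| Pogodin & Lattimore (2019) | $[0,1]$ | gap on average | $\log^2T\log\log T$ (asymptotic) |
| Tsallis-INF (Zimmert & Seldin, 2021) | $[0,1]$ | self-bounding | $\sum_i\Delta_i^{-1}\log T$ |
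| `uniINF` (Chen et al., 2025) | unknown heavy tails | i.i.d. | $K(\sigma^\alpha/\Delta_{\min})^p\log T\cdot\log\frac{\sigma^\alpha}{\Delta_{\min}}$ |
| `leakyINF` (this paper) | unknown heavy tails | gap on average† | $\sum_i(\sigma^\alpha/\Delta_i)^p\log T$ |

† For signed losses whose average gaps oscillate widely, the coefficient of $\log T$ is larger; see Theorem 4.

## 2 Related Work

**Heavy-Tailed Multi-Armed Bandits.** BoBW algorithms with known parameters are due to Huang et al. (2022) and Cheng et al. (2024). Adapting to unknown parameters at no cost requires an extra assumption (Genalti et al., 2024). Genalti & Metelli (2026) determine the cost without one, and Do & Nguyen (2026) characterize the assumptions that suffice. None of these works gives a fast rate from a gap on average.

**Best-of-Both-Worlds Algorithms.** The self-bounding technique (Wei & Luo, 2018; Zimmert & Seldin, 2021) covers a gap in every round, up to corruptions measured by their total absolute size. In the example above, that size is linear in $T$. Seldin & Slivkins (2014) introduced gaps on average under the name *adversarial regime with a gap*. They and Pogodin & Lattimore (2019) are the closest earlier works. We know of no previous $O(\log T)$ bound in this regime for an adversarially robust algorithm.

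**Bandits with Dependent Losses.** Logarithmic bounds are known for Markov and mixing processes (Tekin & Liu, 2012; Grünewälder & Khaleghi, 2019; Zadorozhnyi et al., 2019). These results concern bounded losses and use information about the speed of mixing.

**Sources of our techniques.** We build on INF (Audibert & Bubeck, 2009). Skipping large losses while letting them adjust the learning rate, and the related stopping argument, come from Huang et al. (2022) and Chen et al. (2025). Our learning rates are arm-dependent (Ito, 2021) and balance stability against penalty (Ito et al., 2024). Auer & Chiang (2016) and Agarwal et al. (2017) also use negative regret as a resource. Our constraint on the stored lead resembles drawdown constraints in finance (Grossman & Zhou, 1993) and the leaky bucket of traffic shaping (Turner, 1986).

## 3 Preliminaries: Heavy-Tailed Bandits with a Gap on Average

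There are $K\ge2$ arms and a known horizon $T\ge\max\{K,4\}$. An *environment* is a sequence $(\nu_t)$ of distributions on $\mathbb R^K$, fixed before play. In round $t$, the learner chooses $i_t$, a vector $\ell_t\sim\nu_t$ is drawn independently, and the learner observes $\ell_{t,i_t}$.

We assume $\mathbb E|\ell_{t,i}|^\alpha\le\sigma^\alpha$ for unknown $\alpha\in(1,2]$ and $\sigma\ge1$. The normalization $\sigma\ge1$ reflects that our algorithm, like `uniINF`, starts from a fixed scale. The regret against an arm $i^*$ is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i^*}).$$
This is the usual pseudo-regret when $i^*$ is optimal. In subscripts we write $*$ for $i^*$.

**Assumption 1** (Truncated Non-Negativity; Huang et al., 2022). For all $t$ and all $M\ge0$, $\ \mathbb E[\ell_{t,*}\mathbf 1\{|\ell_{t,*}|>M\}]\ge0$.

Chen et al. (2025) make the same assumption. It holds for every arm if the losses are non-negative.

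Let $\mu_{t,i}=\mathbb E\ell_{t,i}$ and $G_{t,i}=\sum_{s\le t}(\mu_{s,i}-\mu_{s,*})$.

**Definition 2** (Gap on Average). The environment has *average gaps* $\Delta_i>0$ from time $\tau\in[1,T]$ if
$$G_{t,i}\ge\Delta_it\qquad\text{for all }i\ne i^*\text{ and }\tau\le t\le T.$$
Arm $i$ is *regular* if its losses are non-negative, or if $G_{t,i}\le3\Delta_it$ for $\tau\le t\le T$.

**Notations.** We write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Let $p=\frac1{\alpha-1}$, $\Lambda=\log(eKT)$ and $\Delta_{\min}=\min_i\Delta_i$. Note that $\Delta_i\le2\sigma$ and $\Lambda=O(\log T)$. Constants in $O(\cdot)$ are absolute, and those in $O_\alpha(\cdot)$ depend only on $\alpha$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $(4K\sigma^2/\Delta_{\min})^{O_\alpha(1)}$, independently of $T$ and $\tau$.

## 4 The BoBW HTMAB Algorithm `leakyINF`

An arm is the *leader* in round $t$ if its probability $x_{t,i}$ exceeds $1/2$. There is at most one leader.

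**Algorithm 1** (`leakyINF`). Set $L_{1,i}=0$, $N_{0,i}=0$, $S_{1,i}=1$ and $\rho_t=\frac1{8t\log(et)}$. For $t=1,\dots,T$:

1. Find the number $\lambda_t$ for which the quantities
$$Y_{t,i}=L_{t,i}-\lambda_t,\qquad N_{t,i}=\max\Big\{\sqrt{1-\tfrac1t}\,N_{t-1,i},\ \tfrac12Y_{t,i}\Big\},\qquad D_{t,i}=Y_{t,i}-N_{t,i},$$
$$x_{t,i}=\frac{t+S_{t,i}N_{t,i}}{D_{t,i}^2}$$
satisfy $D_{t,i}>0$ for all $i$ and $\sum_ix_{t,i}=1$. Put $W_{t,i}=x_{t,i}D_{t,i}$.

2. Play $i_t\sim x_t$ and observe $\ell=\ell_{t,i_t}$.

3. Let $C_{t,i}=\frac14x_{t,i}\min_{j\ne i}D_{t,j}$ for the leader, and $C_{t,i}=\frac14W_{t,i}$ for other arms. Set
$$\hat\ell_{t,i}=\frac{\ell}{x_{t,i}}\mathbf 1\{i=i_t,\ |\ell|\le C_{t,i}\}.$$

4. The *charge* $c_{t,i}$ is $0$ for the leader. For other arms,
$$c_{t,i}=\frac1{D_{t,i}}+\begin{cases}\min\{|\ell|,\ \ell^2/W_{t,i}\}&i=i_t,\\ W_{t,i}\min\{1,\ \ell^2/D_{t,i}^2\}&i\ne i_t.\end{cases}$$

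5. Update
$$S_{t+1,i}=S_{t,i}+\min\Big\{S_{t,i},\ \frac{c_{t,i}}{\Lambda+W_{t,i}/S_{t,i}}\Big\},\qquad L_{t+1,i}=L_{t,i}+\hat\ell_{t,i}-\rho_tN_{t,i}.$$

**Lemma 3** (Basic Properties). Step 1 has a unique solution, and $\sqrt t\,N_{t,i}$ is non-decreasing in $t$. With the indices $(t,i)$ omitted,
$$1\le S\le W\le D\le N,\qquad D\ge\sqrt{t/x},\qquad W\ge\max\{\sqrt{xt},\,t/N\},\qquad \frac SN\le x\le\frac{W^2}{SN}.$$

### 4.1 A Slowly Leaking Reserve

The *credit* $Y_{t,i}$ measures the learner's estimated lead over arm $i$. At least half of it is held in a *reserve* $N_{t,i}$, which can decay no faster than $t^{-1/2}$. When arm $i$ starts to do well, the algorithm moves to it as soon as the remaining part $D_{t,i}$ runs out. The reserve survives this move.

A reserve of size $N$ can release order $N/t$ per round, which has the effect of a gap of that size. Thus a cumulative gap of $\Delta t$ acts like a gap of order $\Delta$ in every round.

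### 4.2 Permanent Withdrawals

The estimates will sometimes disfavor the best arm, and the other arms may then have little credit. In this situation the best arm has a large reserve. The amount $\rho_tN_{t,*}$ removed in Step 5 is a permanent gain against that arm, and it pays for these rounds. The factor $1/\log t$ keeps the withdrawals small compared with the lead over suboptimal arms.

### 4.3 Learning the Scale of Each Arm

The variable $S_{t,i}$ grows with the charges to arm $i$. Until it reaches order $(\sigma^\alpha/\Delta_i)^p$, its growth accounts for those charges. Afterwards, $x_{t,i}\ge S_{t,i}/N_{t,i}$ provides enough exploration to keep the reserve at order $\Delta_it$.

## 5 Main Results

Define
$$\mathcal A(n)=\sigma(K\Lambda)^{1-1/\alpha}n^{1/\alpha}\log(2\sigma n),\qquad \Gamma=\sum_{i\ne i^*}\Big(\frac{\sigma^\alpha}{\Delta_i}\Big)^{\frac1{\alpha-1}}.$$

**Theorem 4** (Main Guarantee). Under Assumption 1, `leakyINF` satisfies the following.

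(a) In every environment, $\mathcal R_T=O(\mathcal A(T))=\widetilde O(\sigma K^{1-1/\alpha}T^{1/\alpha})$.

(b) If $\mu_{t,i}-\mu_{t,*}\ge\Delta_{\min}>0$ for all $t$ and $i\ne i^*$, then
$$\mathcal R_T=O_\alpha\Big(K\Big(\frac{\sigma^\alpha}{\Delta_{\min}}\Big)^p\log T\cdot\log\frac{4\sigma^\alpha}{\Delta_{\min}}\Big).$$

(c) If the environment has average gaps $\Delta_i$ from time $\tau$ and the suboptimal arms are regular, then
$$\mathcal R_T\le O_\alpha(\Gamma\log T)+O(\mathcal A(\tau))+\mathrm{poly}.$$
The bound also holds without regularity, after multiplying the summand of each irregular arm in $\Gamma$ by $(\sigma/\Delta_i)^p$.

Every individual loss sequence in $[0,1]^K$ is an environment with $\alpha=2$ and $\sigma=1$. For such sequences, (c) reads
$$\mathcal R_T=O\Big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\sqrt{K\tau\log T}\,\log(2\tau)\Big)+\mathrm{poly}.$$

To model dependence, let $(\nu_t)_{t\ge1}$ itself be random. This covers every non-negative bounded loss process, by taking $\nu_t$ to be a point mass. It also covers heavy-tailed losses modulated by an arbitrary hidden process. The regret $\mathcal R_T$ is then a function of the environment, and $\mathbb E\mathcal R_T$ is the pseudo-regret of the loss process.

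**Theorem 5** (Dependent Environments). Suppose the random environment almost surely satisfies the moment bound and Assumption 1. Suppose also that $\mathbb E[\mu_{t,i}-\mu_{t,*}]=\Delta_i>0$ for all $t$ and $i\ne i^*$.

(a) If $(\mu_t)$ is stationary and ergodic, then almost surely $\limsup_{T}\mathcal R_T/\log T\le O_\alpha(\Gamma)$.

(b) If $\operatorname{Var}(G_{n,i})\le C_Hn^{2H}$ for all $n,i$ and some $H\in[\frac12,1)$, then
$$\mathbb E\mathcal R_T\le\begin{cases}O_\alpha(\Gamma\log T)+o(\log T)&H<1-\frac1{2\alpha},\\[2pt] \widetilde O\big(T^{1/\alpha+2H-2}\big)&H\ge1-\frac1{2\alpha}.\end{cases}$$
The $o(\cdot)$ and $\widetilde O(\cdot)$ terms are uniform over environments with given $K,\sigma,\alpha,\Delta_{\min},H,C_H$.

**Theorem 6** (Lower Bounds). The following hold with non-negative losses.

(a) Let $H\in[\frac12,1)$. For every algorithm and every $T$, there is a stationary ergodic two-armed environment with $\sigma=C_H=1$ and gap at least $\frac12$ such that $\mathbb E\mathcal R_T\ge T^{1/\alpha+2H-2}/(4e^2)$.

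(b) For every algorithm and $2\le\tau\le T$, some two-armed environment with $\sigma=1$ and average gap $\frac12$ from time $\tau$ has $\mathcal R_T=\Omega(\tau^{1/\alpha})$.

(c) Suppose an algorithm has regret $T^{o(1)}$ on all non-negative i.i.d. instances with the moment bound. For any gaps $\Delta_i\le\sigma/8$, some such instance has $\liminf_T\mathcal R_T/\log T=\Omega_\alpha(\Gamma)$.

Part (c) is a standard consequence of Lai & Robbins (1985), included to cover non-negative losses. We now state the three lemmas behind Theorem 4. All proofs are in the appendices.

### 5.1 Regret Decomposition

Let $e_t=|\ell_{t,i_t}|$ if $i_t$ is the leader and its loss is skipped in Step 3, and let $e_t=0$ otherwise. Define the cost of round $t$ as
$$X_t=10\sum_ic_{t,i}+e_t\mathbf 1\{i_t\ne i^*\}+\frac3{\sqrt t}\mathbf 1\{x_{t,*}\le\tfrac12\}.$$

**Lemma 7** (Regret Decomposition). For any predictable $h_{t,i}$ with $0\le h_{t,i}\le\min\{N_{t,i}/(8t),\sqrt t\}$,
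$$\mathcal R_T\le O(K\Lambda+\sigma)+\mathbb E\sum_{t=1}^T\Big[X_t-\frac14\sum_{i\ne i^*}h_{t,i}x_{t,i}-\frac{\rho_t}2\big(N_{t,*}-\sqrt t\big)\Big].$$

Both subtracted terms are non-negative. The first comes from the leak and the second from the withdrawals. The numbers $h_{t,i}$ are chosen only in the analysis.

### 5.2 Analyzing the Charges

**Lemma 8** (Worst-Case Cost). We have $\mathbb E_tX_t\le34\sigma$. For all $M\ge1$ and $n\le T$,
$$\mathbb E\sum_{t\le n}X_t=O\Big(\sigma^\alpha M^{1-\alpha}\,\mathbb E\sum_{t\le n}(1-x_{t,*})+KM\Lambda\log(2M)\Big).$$
In particular, $\mathbb E\sum_{t\le n}X_t=O(\mathcal A(n))$.

### 5.3 Analyzing the Reserves

Assume average gaps from time $\tau$. Put $\eta=\frac{\alpha-1}4$ and
$$M_i=\Big(\frac{240\sigma^\alpha}{\Delta_i}\Big)^p,\qquad Z_{n,i}=\max\Big\{1,\frac{24\Delta_in}{N_{n,i}}\Big\},\qquad E_n=\{N_{n,*}\le n^{1-\eta}\}.$$
The factor $Z_{n,i}$ measures how far the reserve falls short of order $\Delta_in$. Outside $E_n$, the withdrawals will cover the cost.

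Let $\kappa_i=24$ if $G_{t,i}\le3\Delta_it$ for $\tau\le t\le T$, and $\kappa_i=16\sigma/\Delta_i$ otherwise. Let $\vartheta_i=1$ if arm $i$ has non-negative losses, and $\vartheta_i=\sqrt{\kappa_i}$ otherwise. Thus $\vartheta_i\le\sqrt{24}$ for regular arms.

**Lemma 9** (The Reserves Are Large). There are $n_0,Q=\mathrm{poly}$ such that the following holds for $\max\{n_0,48\tau\}\le n\le T$, $i\ne i^*$ and $1\le z\le n^{\eta/2}$:

1. $\mathbb P(Z_{n,i}>z,\ E_n)\le3e^{-z/Q}$.
2. If $\log n\ge Q$, then $\mathbb P\big(Z_{n,i}>z,\ E_n,\ S_{\lceil n/\kappa_i\rceil,i}\ge M_i\big)\le3e^{-z/(576\vartheta_i)}$.

The proof looks backward from time $n$. Reserves decay slowly, so a small reserve at time $n$ must also have been small at earlier times. The arm was then sampled often, and its cumulative gap should have been detected. Only moments of $Z_{n,i}$ enter the regret bound, so we do not need the estimates to be accurate at all times simultaneously.

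## 6 Conclusion

Logarithmic regret in HTMABs follows from a condition on cumulative gaps alone. One parameter-free algorithm attains it together with the adversarial rate. It tolerates long-range dependence up to the largest possible Hurst index.

Several limitations remain. The environment is oblivious, the horizon is known, and the moment bound must hold conditionally on the hidden process. The additive polynomial in Theorem 4(c) is not optimized. We do not know whether the extra factor for irregular signed losses is necessary. At the critical index $H=1-\frac1{2\alpha}$, our bound is only polylogarithmic.

# Supplementary Materials

We omit indices when they are clear. We write $\ell=\ell_{t,i_t}$ and $\delta_{t,i}=S_{t+1,i}-S_{t,i}\in[0,S_{t,i}]$.

## A Regret Decomposition: Proofs of Lemmas 3 and 7

### A.1 Proof of Lemma 3

Define
$$\Phi_t(D,N;S)=\frac{t+SN}D+\frac tN+2S\log\frac{KTS}N.$$
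Let $\underline N_i=\sqrt{1-1/t}\,N_{t-1,i}$. We show that Step 1 solves
$$P_t=\min\Big\{-\lambda+\sum_i\Phi_t(D_i,N_i;S_{t,i})\ :\ D_i+N_i=L_{t,i}-\lambda,\ \ D_i,N_i>0,\ \ N_i\ge\underline N_i\Big\}.\tag{1}$$

Fix $Y=D+N>\underline N$. The derivative of $\Phi_t(Y-N,N;S)$ in $N$ is
$$\frac SD+\frac{t+SN}{D^2}-\frac t{N^2}-\frac{2S}N,$$
which has the sign of $N-D$. Hence the best choice is $N=\max\{\underline N,Y/2\}$.

In both branches of this maximum, the minimized value has derivative $-(t+SN)/D^2$ in $Y$. The quantity $(t+SN)/D^2$ decreases continuously and strictly from $\infty$ to $0$ as $Y$ ranges over $(\underline N,\infty)$. The objective in (1) therefore has a strictly increasing derivative $-1+\sum_ix_i$ in $\lambda$, with a unique zero. This is Step 1.

The constraint makes $\sqrt tN_{t,i}$ non-decreasing. The other claims follow from $S\ge1$, $D\le N$, $x\le1$, $W=(t+SN)/D$ and $W^2=x(t+SN)$. ∎

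### A.2 Proof of Lemma 7

Set $h_{t,*}=0$, and define $P_{T+1}$ by (1) as well.

**A feasible point for round $t+1$.** Let $m=\hat\ell_{t,i_t}$ if $i_t$ is the leader, and $m=0$ otherwise. Put $y_i=(\hat\ell_i-m)/D_i$. Step 3 gives $|y_i|\le\frac14$, and $y_i=0$ for the leader. Consider
$$\lambda'=\lambda_t+m,\qquad N_i'=(1-\rho_t)N_i-h_i,\qquad D_i'=(1+y_i)D_i+h_i.$$
This point is feasible for $P_{t+1}$, because
$$N_i'\ge\Big(1-\frac1{4t}\Big)N_i\ge\sqrt{\frac t{t+1}}\,N_i.$$
We have $D_i'\ge\frac34D_i$. We also have $D_i'\ge\sqrt t$, since non-leaders satisfy $D_i\ge\sqrt{2t}$.

Write $B=t+SN$ and $S'=S+\delta$. As $N'\le N$, the change in an arm's potential is at most
$$\Big[\frac B{D'}-\frac BD\Big]+\Big[\frac1{D'}+\frac{t+1}{N'}-\frac tN\Big]+\Big[\frac{\delta N}{D'}+2S'\log\frac{KTS'}{N'}-2S\log\frac{KTS}N\Big].\tag{2}$$

**First bracket.** Since $h\le D$ and $y\le\frac14$,
$$\frac B{(1+y)D}-\frac B{D'}=\frac{Bh}{(1+y)DD'}\ge\frac{xh}4.$$
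Moreover, $\langle x,\hat\ell\rangle-m=\sum_iW_iy_i$. Therefore
$$\langle x,\hat\ell\rangle-m+\sum_i\Big[\frac{B_i}{D_i'}-\frac{B_i}{D_i}\Big]\le\sum_i\frac{W_iy_i^2}{1+y_i}-\frac14\sum_ih_ix_i.\tag{3}$$

**Second bracket.** For $i\ne i^*$, it is at most $\frac4{3D}+\frac5{3N}\le\frac3D$. For $i^*$, we use $N_*\ge\sqrt t$ to get
$$\frac1{D_*'}+\frac{1+\rho_tt}{(1-\rho_t)N_*}\le\frac2{\sqrt t}+\rho_t\sqrt t+t^{-3/2}.$$

**Third bracket.** We have $N/D\le W/S$, $S\le N$, $S'\log(S'/S)\le2\delta$ and $\log(N/N')\le\frac1{2t}$. So this bracket is at most
$$\tfrac43\delta W/S+3\Lambda\delta+S'/t.$$
Also $\sum_tS_{t+1,i}/t\le\Lambda(1+\sum_t\delta_{t,i})$ and $\delta(\Lambda+W/S)\le c$. The third brackets of arm $i$ thus sum to at most $\Lambda+4\sum_tc_{t,i}$.

**Skipping.** Let $b_i=\mathbb E_t[\ell_{t,i}\mathbf 1\{|\ell_{t,i}|>C_{t,i}\}]$. Then
$$\langle x,\mu_t\rangle-\mu_{t,*}=\mathbb E_t[\langle x,\hat\ell\rangle-\hat\ell_*]+\sum_{i\ne i^*}x_ib_i-(1-x_*)b_*.$$
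Assumption 1 gives $b_*\ge0$. It therefore suffices to pay $|\ell|$ whenever a loss of an arm other than $i^*$ is skipped.

For every non-leader $i$, Step 4 gives
$$\frac{W_iy_i^2}{1+y_i}+\frac3{D_i}+|\ell|\mathbf 1\{i_t=i,\ |\ell|>C_i\}\le6c_i.$$
To verify this, note the following.

- If $i_t=i$ and the loss is kept, then $y_i=\ell/W_i$ and $|\ell|\le W_i/4$.
- If $i_t=i$ and the loss is skipped, then $y_i=0$ and $|\ell|\le4\min\{|\ell|,\ell^2/W_i\}$.
- If $i_t\ne i$, then $|y_i|\le\min\{\frac14,2|\ell|/D_i\}$.

A leader other than $i^*$ contributes at most the last two terms of $X_t$. Summing (2) and (3) now yields
$$\mathcal R_T\le\mathbb E\Big[P_1-P_{T+1}-\sum_t\hat\ell_{t,*}+\sum_t\Big(X_t-\frac14\sum_{i\ne i^*}h_{t,i}x_{t,i}+\rho_t\sqrt t\Big)\Big]+K\Lambda+4\sqrt T+3.\tag{4}$$

**Boundary terms.** Choosing $D_i=N_i=K$ in (1) shows $P_1\le O(K\Lambda)$.

Let $U=\sum_t\rho_tN_{t,*}$. At time $T+1$,
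$$-\lambda=Y_*+U-\sum_t\hat\ell_{t,*},\qquad \Phi_{T+1}(D_i,N_i;S_i)\ge\frac T{D_i}+\frac T{N_i}-\frac{2N_i}{KT},$$
$$N_i\le Y_i\le Y_*+U+\sum_t\big(|\hat\ell_{t,i}|+|\hat\ell_{t,*}|\big).$$
We have $\mathbb E|\hat\ell_{t,i}|\le\sigma$. By AM–GM, $(1-\frac2T)(D_*+N_*)+\frac T{D_*}+\frac T{N_*}\ge4\sqrt{T-2}$. Hence
$$\mathbb E\Big[P_{T+1}+\sum_t\hat\ell_{t,*}\Big]\ge\Big(1-\frac2T\Big)\mathbb EU+4\sqrt{T-2}-4\sigma.$$
Finally, $N_{t,*}\ge\sqrt t$ and $T\ge4$ give
$$\Big(1-\frac2T\Big)U-\sum_t\rho_t\sqrt t\ge\frac12\sum_t\rho_t(N_{t,*}-\sqrt t)-1.$$
Substituting into (4) proves the lemma. ∎

## B Charges: Proof of Lemma 8

Since $1/D_i\le x_i$, Step 4 gives $\sum_ic_i\le1+2|\ell|$. Thus $\mathbb E_tX_t\le34\sigma$.

Set $q_i=0$ for the leader, and $q_i=x_i+|\ell|^\alpha(\mathbf 1\{i_t=i\}+x_i)$ for other arms. From $1\le W\le D$,
$$c_i\le q_iW_i^{1-\alpha},\qquad\mathbb E_tq_i\le3\sigma^\alpha x_i\mathbf 1\{x_i\le\tfrac12\}.\tag{5}$$

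For every $M\ge1$, we claim that
$$c\le qM^{1-\alpha}+\mathbf 1\{W<M\}\big(\Lambda\delta+2M\delta/S\big).\tag{6}$$
If $W\ge M$, this follows from (5). If $W<M$ and $\delta<S$, then $c=\Lambda\delta+W\delta/S$. If $W<M$ and $\delta=S$, then $|\ell|\le M+|\ell|^\alpha M^{1-\alpha}$ gives $c\le2M+qM^{1-\alpha}$.

The scale $S$ at most doubles in a round, and $\delta/S\le\log_2(S'/S)$. So for each arm,
$$\sum_{t:\,S_t<M}\delta_t\le2M,\qquad\sum_{t:\,S_t<M}\frac{\delta_t}{S_t}\le\log_2(2M).\tag{7}$$
Now $W<M$ implies $S<M$, and $\sum_ix_i\mathbf 1\{x_i\le\frac12\}\le2(1-x_*)$. Hence (5)–(7) give the required bound for the charges.

Suppose $e_t>0$, and let $j\ne i_t$ minimize $D_j$. Then $|\ell|>D_j/8$, so
$$e_t\le8|\ell|^\alpha M^{1-\alpha}+M\mathbf 1\{D_j<M\}.$$
In such a round $c_j\ge W_j/64$, and therefore $\delta_j/S_j\ge\frac1{64(\Lambda+1)}$. Since $S_j\le D_j$, (7) shows that at most $64K(\Lambda+1)\log_2(2M)$ of these rounds have $D_j<M$. Also $\mathbb E_t[|\ell|^\alpha\mathbf 1\{i_t\ne i^*\}]\le\sigma^\alpha(1-x_*)$. This bounds the second term of $X_t$.

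For the third term, use $t^{-1/2}\le1/M+M/t$ and $1/M\le\sigma^\alpha M^{1-\alpha}$.

For the last claim, take $M=\sigma(n/(K\Lambda))^{1/\alpha}$ if $n\ge K\Lambda$. Otherwise use $\mathbb E_tX_t\le34\sigma$. ∎

## C Reserves: Proof of Lemma 9

We use the inequality of Freedman (1975). If $\xi_s\le b$ are martingale differences and $a,b,V>0$, then
$$\mathbb P\Big(\sum_s\xi_s\ge a,\ \sum_s\mathbb E_s\xi_s^2\le V\Big)\le\min\Big\{\exp\Big(-\frac{a^2}{2(V+ab)}\Big),\ \Big(\frac{eV}{ab}\Big)^{a/b}\Big\}.\tag{8}$$

In this appendix and the next, every inequality asserted for $n\ge n_0$ follows from a condition $n^{\beta}\ge\mathrm{poly}\cdot\log(2en)$, where $\beta>0$ depends only on $\alpha$. A single $n_0=\mathrm{poly}$ satisfies all of them. Set
$$Q=\max_{i\ne i^*}\big\{24\Delta_i\kappa_i^{3/2}M_i+96\sqrt{\kappa_i}/\eta^2\big\}.$$

Fix $i$, and drop it from $\Delta,\kappa,\vartheta$. Put
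$$r=\lceil n/\kappa\rceil,\qquad u=24\Delta n/z,\qquad v=\sqrt\kappa\,n^{1-\eta}.$$
For $n\ge n_0$ and $z\le n^{\eta/2}$, we have $u\ge\max\{v,\sigma\}$.

Let $\mathcal E$ be the event in the part being proved. We may assume $z\ge Q$ in part 1 and $z\ge576$ in part 2, since otherwise the bound exceeds $1$.

**The state between times $r$ and $n$.** On $\mathcal E$, for all $r\le s\le n$,
$$N_{s,i}\le u\sqrt{n/s}\le u\sqrt\kappa,\qquad N_{s,*}\le v,\qquad C_{s,i}\ge M_i/4.\tag{9}$$
The first two claims hold because $\sqrt sN_s$ is non-decreasing. For the third, a leader has $C_{s,i}\ge\sqrt r/8\ge M_i/4$ when $n\ge n_0$. For a non-leader, we need $W_{s,i}\ge M_i$. In part 1,
$$W_{s,i}\ge\frac s{N_{s,i}}\ge\frac z{24\Delta\kappa^{3/2}}\ge M_i.$$
In part 2, $W_{s,i}\ge S_{r,i}\ge M_i$.

**The estimates must have missed the gap.** The choice of $\kappa$ and the condition $n\ge48\tau$ give $G_{r-1,i}\le\Delta n/8$. With all sums taken over $r\le s<n$,
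$$\sum_s(\mu_{s,i}-\mu_{s,*})\ge\Delta(n-1)-\Delta n/8\ge\tfrac34\Delta n.$$

On the other hand, $0<Y\le2N$ and Step 5 imply, on $\mathcal E$,
$$\sum_s(\hat\ell_{s,i}-\hat\ell_{s,*})\le Y_{n,i}+Y_{r,*}+\sum_s\rho_sN_{s,i}\le2v+u\Big(2+\frac{\sqrt\kappa}{\log(er)}\Big)\le\frac{\Delta n}4.$$
The middle step uses $\sum_{s\ge r}s^{-3/2}\le3r^{-1/2}$. For the last step, $2v\le\Delta n/8$ when $n\ge n_0$, and the factor multiplying $u$ is at most $z/192$. In part 1 this follows from $z\ge Q$. In part 2, $\log n\ge Q$ makes the factor at most $3$.

Consequently, on $\mathcal E$ at least one of the following holds:
$$\text{(I)}\quad\sum_s(\mu_{s,i}-\hat\ell_{s,i})\ge\frac{\Delta n}4,\qquad\qquad\text{(II)}\quad\sum_s(\hat\ell_{s,*}-\mu_{s,*})\ge\frac{\Delta n}4.$$

The conditions (9) at time $s$ are predictable. When applying (8), we multiply each difference by their indicator. This changes nothing on $\mathcal E$. Under (9), Step 3 gives
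$$|\hat\ell_{s,j}|\le\frac{C_{s,j}}{x_{s,j}}\le\frac14\max\{N_{s,i},N_{s,*}\}\le\frac u4\sqrt{n/s}\qquad\text{for }j\in\{i,i^*\}.$$

**Event (I).** The bias of $\hat\ell_{s,i}$ is at most $\sigma^\alpha C_{s,i}^{1-\alpha}\le\Delta/8$ in absolute value. Its second moment satisfies
$$\mathbb E_s\hat\ell_{s,i}^2\le\sigma^\alpha C_{s,i}^{1-\alpha}\cdot\frac{C_{s,i}}{x_{s,i}}\le\frac{\Delta u}{32}\sqrt{n/s}.$$
The differences $\mathbb E_s\hat\ell_{s,i}-\hat\ell_{s,i}$ are at most $u\sqrt\kappa$. For non-negative losses they are at most $\sigma\le u$.

Apply the first bound in (8) with $a=\Delta n/8$, $b=u\vartheta$ and $V=\Delta un/16$. This gives
$$\mathbb P(\mathcal E,\text{(I)})\le e^{-z/(576\vartheta)}.$$

**Event (II).** Assumption 1 gives $\mathbb E_s\hat\ell_{s,*}\le\mu_{s,*}$. The centered differences are at most $b=u\sqrt\kappa$. Since $1/x_{s,*}\le N_{s,*}\le v$,
$$\mathbb E_s\hat\ell_{s,*}^2\le b^{2-\alpha}\sigma^\alpha v^{\alpha-1}.$$
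Take $a=\Delta n/4$ and $V=nb^{2-\alpha}\sigma^\alpha v^{\alpha-1}$. Then $a/b=z/(96\sqrt\kappa)$. As $v/b\le n^{-\eta/2}/\Delta$, for $n\ge n_0$ we have
$$\frac{eV}{ab}=\frac{4e\sigma^\alpha}\Delta\Big(\frac vb\Big)^{\alpha-1}\le4e\Big(\frac\sigma\Delta\Big)^\alpha n^{-2\eta^2}\le n^{-\eta^2}.$$
The second bound in (8) gives
$$\mathbb P(\mathcal E,\text{(II)})\le\exp\Big(-\frac{\eta^2z\log n}{96\sqrt\kappa}\Big).$$

Both probabilities are at most $e^{-z/Q}$. If $\log n\ge Q$, the second is at most $e^{-z}$. This proves both parts. ∎

## D Main Theorem: Proof of Theorem 4

**Parts (a) and (b).** Apply Lemma 7 with $h=0$. Part (a) follows from Lemma 8. For (b), use $\mathcal R_T\ge\Delta_{\min}\mathbb E\sum_t(1-x_{t,*})$. Take $M=(C\sigma^\alpha/\Delta_{\min})^p$ in Lemma 8, with an absolute constant $C$ large enough that the first term there is at most $\mathcal R_T/2$. Then rearrange.

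**Part (c).** Let $n_1$ be the smallest power of two that is at least $\max\{n_0,48\tau\}$. Set $h=0$ before round $n_1$. By Lemma 8, these rounds contribute $O(\mathcal A(\tau))+\mathrm{poly}$.

Divide the remaining rounds into epochs $[n,2n)\cap[1,T]$, where $n\ge n_1$ is a power of two. There are at most $2\Lambda$ epochs. In epoch $n$, set
$$h_{t,i}=\frac{\Delta_i}{Z_{n,i}}=\min\Big\{\Delta_i,\frac{N_{n,i}}{24n}\Big\}.$$
This is admissible in Lemma 7, because $N_{t,i}\ge N_{n,i}/\sqrt2$ and $\Delta_i\le\sqrt{n_0}$.

By (5) and $W\ge\sqrt{xt}$, we have $\mathbb E_tc_{t,i}\le3\sigma^\alpha t^{-2\eta}$. The leader's threshold is at least $\sqrt t/8$, so $\mathbb E_te_t\le8\sigma^\alpha t^{-2\eta}$. Hence
$$\mathbb E_tX_t\le41K\sigma^\alpha t^{-2\eta},\qquad\mathbb E_t\Big[X_t-10\sum_{i\ne i^*}c_{t,i}\Big]\le41\sigma^\alpha t^{-2\eta}\mathbf 1\{x_{t,*}\le\tfrac12\}.\tag{10}$$

Let $E_n'=E_n\cap\{Z_{n,i}\le n^{\eta/2}\text{ for all }i\ne i^*\}$. Both $E_n$ and $E_n'$ are determined before round $n$ is played. We bound the summands of Lemma 7 in three cases.

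**Case 1: $E_n$ fails.** Then $N_{t,*}\ge n^{1-\eta}/\sqrt2$ throughout the epoch. For $n\ge n_0$, (10) gives
$$\frac{\rho_t}2(N_{t,*}-\sqrt t)\ge\frac{n^{-\eta}}{64\log(2en)}\ge\mathbb E_tX_t.$$
These epochs contribute at most $0$.

**Case 2: $E_n\setminus E_n'$ holds.** By Lemma 9, this has probability at most $3K\exp(-n^{\eta/2}/Q)\le n^{-2}$ for $n\ge n_0$. Since $\mathbb E_tX_t\le34\sigma$, these epochs contribute $O(\sigma)$ in total.

**Case 3: $E_n'$ holds.** Now $h_{t,i}\ge\Delta_{\min}n^{-\eta/2}$. Also $\mathbf 1\{x_*\le\frac12\}\le2\sum_{i\ne i^*}x_i$. For $n\ge n_0$, the second expression in (10) is therefore at most $\frac18\sum_{i\ne i^*}h_ix_i$.

It remains to bound $10c_{t,i}-\frac18h_{t,i}x_{t,i}$ for each $i\ne i^*$. Put $M=M_iZ_{n,i}^p$, so that $\sigma^\alpha M^{1-\alpha}=h/240$.

- If $S<M_i$, apply (6). Since $10\,\mathbb E_tqM^{1-\alpha}\le hx/8$, only $10\Lambda\delta+20M\delta/S$ remains.
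- If $S\ge M_i$ and $W\ge M$, then (5) gives $10\,\mathbb E_tc\le hx/8$.
- If $S\ge M_i$ and $W<M$, then $x\le W^2/(SN)\le W^2/(8M_iht)$. By (5),
$$10\,\mathbb E_tc\le\frac{30\sigma^\alpha M^{3-\alpha}}{8M_iht}\le\frac{M_iZ_{n,i}^{2p}}t.$$

Let $\bar Z_n=Z_{n,i}\mathbf 1\{E_n'\}$. Let $t_i$ be the first time that $S_{t,i}\ge M_i$, or $\infty$ if there is none. By (7), arm $i$ contributes at most
$$20M_i\Lambda+20M_i\log_2(2M_i)\,\mathbb E\max_n\bar Z_n^{2p}+M_i\,\mathbb E\sum_n\bar Z_n^{2p}\mathbf 1\{t_i<2n\}.\tag{11}$$

Since $\bar Z_n\le n^{\eta/2}$, the tail bounds of Lemma 9 apply to $\bar Z_n$ for all $z\ge1$. Part 1 yields
$$\mathbb E\max_n\bar Z_n^{2p}\le\Big(\sum_n\mathbb E\bar Z_n^{4p}\Big)^{1/2}\le\mathrm{poly}\cdot\sqrt\Lambda.$$

Split the last sum in (11) into two groups. By part 2 of Lemma 9, the epochs with $\log n\ge Q$ and $t_i\le\lceil n/\kappa_i\rceil$ contribute $O_\alpha(\vartheta_i^{2p}\Lambda)$ to its expectation. Every other epoch in the sum has $\log n<Q$ or $t_i/2<n<\kappa_it_i$. There are at most $\mathrm{poly}$ such epochs, and each contributes at most $\max_n\bar Z_n^{2p}$.

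Thus (11) is at most
$$O_\alpha(\vartheta_i^{2p}M_i\Lambda)+\mathrm{poly}\cdot\sqrt\Lambda\le O_\alpha(\vartheta_i^{2p}M_i\Lambda)+\mathrm{poly}.$$
Sum over $i\ne i^*$. The term $O(K\Lambda)$ of Lemma 7 is absorbed because $M_i\ge1$. Finally, $\vartheta_i^{2p}\le24^p$ for regular arms, and $\vartheta_i^{2p}=(16\sigma/\Delta_i)^p$ for the others. ∎

## E Dependent Environments: Proofs of Theorems 5 and 6

### E.1 Proof of Theorem 5

Let $\tau$ be the smallest positive integer such that $|G_{t,i}-\Delta_it|\le\Delta_it/2$ for all $t\ge\tau$ and $i\ne i^*$, or $\infty$ if there is none. If $\tau\le T$, the realized environment has average gaps $\Delta_i/2$ from time $\tau$, and all suboptimal arms are regular. If $\tau>T$, we use Theorem 4(a). In both cases,
$$\mathcal R_T\le O_\alpha(\Gamma\log T)+O\big(\mathcal A(\min\{\tau,T\})\big)+\mathrm{poly}.\tag{12}$$

**(a)** By Birkhoff's ergodic theorem, $\tau<\infty$ almost surely. For fixed $\tau$, we have $\mathcal A(\tau)=o(\log T)$.

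**(b)** Fix $n$. Let $\theta=\Delta_{\min}/(16\sigma)$ and $s_j=\lceil n(1+\theta)^j\rceil$ for $j\ge0$. Every $t\ge n$ lies in some interval $[s_j,(1+\theta)s_j]$. Moreover, $G_{t,i}-\Delta_it$ changes by at most $4\sigma$ per round.

Hence $\tau\le n$ whenever $|G_{s_j,i}-\Delta_is_j|\le\Delta_is_j/4$ for all $i$ and $j$. By Chebyshev's inequality,
$$\mathbb P(\tau>n)\le\frac{16KC_H}{\Delta_{\min}^2}\cdot\frac{n^{2H-2}}{1-(1+\theta)^{2H-2}}.$$

If $2-2H>1/\alpha$, then $\mathbb E[\tau^{1/\alpha}\log(2\sigma\tau)]$ is bounded. The middle term of (12) then has expectation $o(\log T)$. Otherwise, summing the tail bound gives $\mathbb E\min\{\tau,T\}^{1/\alpha}=\widetilde O(T^{1/\alpha+2H-2})$. ∎

### E.2 Proof of Theorem 6

In (a) and (b), arm $i^*\in\{1,2\}$ always has loss $0$. In an *easy* round, the other arm has loss $1$. In an *$n$-hard* round, it has loss $n^{1/\alpha}$ with probability $1/n$ and loss $0$ otherwise. Both laws have $\alpha$-th moment $1$. The gap in a hard round is $n^{1/\alpha-1}$.

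**(a)** Let $\varepsilon=T^{2H-2}/2$. The first round is $T$-hard with probability $\varepsilon$ and easy otherwise. After each round, the state is redrawn from this distribution with probability $1/T$ and kept otherwise.

This Markov chain is stationary and ergodic, and the expected gap is at least $\frac12$. The gap process has covariance at most $\varepsilon(1-1/T)^k$ at lag $k$. Therefore
$$\operatorname{Var}(G_n)\le\varepsilon\min\{n^2,2nT\}\le n^{2H}.$$

For $t\le T$, consider the event that rounds $1,\dots,t$ are hard and all loss vectors before round $t$ are zero. Its probability is at least $\varepsilon(1-1/T)^{2(t-1)}\ge\varepsilon e^{-2}$. Given this event, the law of $i_t$ does not depend on $i^*$.

No round has negative regret. The regrets for the two choices of $i^*$ therefore sum to at least $T\cdot T^{1/\alpha-1}\cdot\varepsilon e^{-2}$. One of them is at least half of this.

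**(b)** Let $n=\lfloor\tau/2\rfloor$. Make the first $n$ rounds $n$-hard and the rest easy. Then $G_t\ge t/2$ for $t\ge\tau$. The argument of (a) gives regret at least $n^{1/\alpha}/(2e)$ for one choice of $i^*$.

**(c)** Let arm $i^*$ have constant loss $\sigma/4$. Let each other arm have loss $\sigma/4-\Delta_i+m_i\cdot\mathrm{Bernoulli}(\pi_i)$, where
$$m_i=\Big(\frac{(\sigma/2)^\alpha}{2\Delta_i}\Big)^p,\qquad\pi_i=\frac{2\Delta_i}{m_i}=\Big(\frac{4\Delta_i}\sigma\Big)^{\alpha p}\le\frac14.$$
Its gap is $\Delta_i$, and its $L^\alpha$ norm is at most $3\sigma/4$.

Replacing $\pi_i$ by $\pi_i/4$ makes arm $i$ optimal. The Kullback–Leibler divergence from the original law to the new one is at most $\pi_i\log4$. By the change-of-measure bound of Lai & Robbins (1985), an algorithm with regret $T^{o(1)}$ on both instances pulls arm $i$ at least $(1-o(1))\log T/(\pi_i\log4)$ times in expectation on the original one. Hence
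$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\sum_{i\ne i^*}\frac{m_i}{2\log4}=\Omega_\alpha(\Gamma).\qquad∎$$
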